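# Adaptive estimation of a pattern with jumps from curves with unknown shifts via block thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate a periodic pattern from $n$ shifted copies observed in Gaussian white noise of fixed, known level. The shifts are only assumed to be independent of the noise. The pattern has at least one jump and has Besov smoothness $B^s_{p,r}$ between its jumps. The jump sizes, their spacings and the first Fourier coefficient are bounded away from zero. The loss is quadratic in the smooth pieces and their lengths; for a single jump it is the $\mathbb L^2$ loss. For $s>1$, we prove that the minimax rate is $n^{-2s/(2s+3)}$ when $p>2$ and $(\log n/n)^{2s/(2s+3)}$ when $p=2$. One block thresholding estimator attains both, adaptively over any compact range of $s>1$. These rates remain optimal for i.i.d. shifts with a known density whose Fourier coefficients are $O(|\ell|^{-\delta})$, $\delta>1$. In that case every estimator based on the mean curve is polynomially slower. For $p<2$ and $s+1/2-1/p>1$, we obtain the optimal adaptive rate under unknown shifts.

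**Keywords** Mean pattern estimation · Unknown shifts · Landmarks · Bispectrum · Block thresholding

## 1 Introduction

### 1.1 Model and motivation

The data are $n$ curves given by

$$dY_m(t)=f(t-\tau_m)\,dt+\epsilon\, dW_m(t),\qquad t\in[0,1],\quad m\in\{1,\dots,n\}.\tag{1}$$

The pattern $f$ is real, one-periodic and unknown, $\epsilon>0$ is fixed and known, and the $W_m$ are independent standard Brownian motions. The shifts $\tau_m$ are not observed. We write $e_\ell(t)=e^{2\mathrm i\pi\ell t}$, $\mathcal F(h)(\ell)=\int_0^1h\,\overline{e_\ell}$ and $\theta_\ell=\mathcal F(f)(\ell)$.

Suppose that the shifts are i.i.d. with a known density $g$ whose Fourier coefficients are of order $|\ell|^{-\delta}$. Bigot and Gadat (2010) deconvolve the mean curve $\bar Y=n^{-1}\sum_mY_m$. They reach the rate $n^{-2s/(2s+2\delta+1)}$ over Besov balls up to a logarithm, and prove a matching lower bound for $s>2\delta+1$. For $\delta>1$ and $p\ge2$, Chesneau and Fadili (2009) remove the logarithm by block thresholding.

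In applications $g$ is rarely known. Without it, no estimator converges faster than a power of $1/\log n$ over Sobolev classes (Bontemps and Gadat 2013, Theorem 2.4). Practitioners instead register curves on landmarks, that is, on sharp features of the pattern (Kneip and Gasser 1992). In (1) the noise level is fixed, so a landmark cannot be located consistently on any single curve. We ask what a landmark is nevertheless worth, and answer this for jumps.

### 1.2 Contribution

Consider piecewise smooth patterns with at least one jump, whose jump sizes, spacings and $|\theta_1|$ are bounded below. Let the smoothness between jumps be $s>1$, and measure the error on the pieces and their lengths (Section 2.2). We prove the following.

- For $p>2$, the minimax rate is $n^{-2s/(2s+3)}$, the rate of a deconvolution problem of degree one. It is attained adaptively, for arbitrary unknown shifts, even deterministic ones. Its exponent tends to one as $s$ grows.
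- For $p=2$, the minimax rate is $(\log n/n)^{2s/(2s+3)}$. The logarithm is necessary even when $s$ is known.
- For $p\ge2$ and $\delta>1$, knowing $g$ does not improve these rates. Every estimator based on $\bar Y$, including that of Chesneau and Fadili (2009), misses them by a power of $n$.
- For $p<2$, the optimal adaptive rate is that of $p=2$ with $s$ replaced by $s+1/2-1/p$, provided this number exceeds one. The elbow is thus at $p=2$, whatever $s$ is.

A jump produces Fourier coefficients of size $1/\ell$ which move with the curve. They serve as a reference signal and play the role of $g$. This reference must itself be estimated, and the resulting error accumulates near the jumps. That accumulation causes both the logarithm and the elbow.

The closest results come from multi-reference alignment. Dou, Fan and Zhou (2024) find minimax rates for bandlimited signals with $|\theta_\ell|\asymp\ell^{-\beta}$, $\beta<1/2$. Al-Ghattas et al. (2025, Theorem 3.6) treat compactly supported signals in smooth noise. In dimension one they obtain a sup-norm error of order $n^{-(\beta-1)/(6\beta+2)}$ when the Fourier transform has exact order $|\omega|^{-\beta}$, $\beta>1$. Neither setting contains a pattern with a jump.

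We use several known ideas. Third-order invariants and frequency marching are standard (Bendory et al. 2018). Edges serve as references in holography (Guizar-Sicairos and Fienup 2007). We correct the Gibbs phenomenon as in Eckhoff (1995), locate jumps by a zero crossing as in Goldenshluger, Tsybakov and Zeevi (2006), and use the block James–Stein rule of Cai (1999). Bounding divergences by moment tensors follows Bandeira, Niles-Weed and Rigollet (2020). The main new tools are a multiscale inverse of the bispectrum with a sharp spatial error profile, blocks fitted to that profile, and a matching information bound.

### 1.3 Paper organization

Section 2 defines the function classes and the loss. Section 3 turns (1) into a linear inverse problem for Fourier phases. Section 4 builds the estimator. The results are stated in Section 5 and proved in Section 6.

## 2 Besov balls and piecewise smooth patterns

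### 2.1 Besov balls

Let $(\psi_{j,k})$ be the real periodized Meyer wavelets, with the scaling functions counted as the coarsest level. For $p,r\in[1,\infty]$, the ball $B^s_{p,r}(M)$ consists of the real periodic functions $h$ such that

$$\Big\|\Big(2^{j(s+1/2-1/p)}\big\|(\langle h,\psi_{j,k}\rangle)_k\big\|_{\ell^p}\Big)_j\Big\|_{\ell^r}\le M .$$

Set $\bar s=s-(1/p-1/2)_+$. For $p\le2$ we have $B^s_{p,r}(M)\subset B^{\bar s}_{2,\infty}(M)$.

Fix an even $\mathcal C^\infty$ function $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $S_N$ be the Fourier multiplier $\chi(\ell/N)$. It is uniformly bounded on every $\mathbb L^p$. We use two standard facts (Meyer 1992). First, for $s>1$ and $h\in B^s_{p,r}(M)$,

$$\|h-S_Nh\|_p\le CN^{-s},\qquad\|h'\|_p\le C.\tag{2}$$

Second, a function with spectrum in $N\le|\ell|\le2N$ has Besov norm at most $CN^s\|h\|_p$.

Let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$. For $\omega\in\mathcal C_c^\infty(\mathbb R)$ and every $A>0$, Poisson summation gives

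$$\Big|\sum_\ell\omega(\ell/N)e_\ell(t)\Big|\le\frac{CN}{(1+N\langle t\rangle)^{A}},\qquad\frac1N\sum_\ell\omega(\ell/N)=\int\omega+O(N^{-A}).\tag{3}$$

### 2.2 Patterns with jumps

Let $b_\nu$ have mean zero and Fourier coefficients $(2\mathrm i\pi\ell)^{-\nu}$ for $\ell\neq0$. On $(0,1)$ it is a polynomial. At $0$ its derivative of order $\nu-1$ jumps by one, and its other derivatives match.

Fix an integer $d\ge2$, $\kappa\in(0,1/2]$ and $M\ge2\pi\kappa$. The class $\mathcal P^s_{p,r}$ consists of the functions

$$f=h+\sum_{i=1}^I\sum_{\nu=1}^da_{i,\nu}\,b_\nu(\cdot-t_i),\qquad h\in B^s_{p,r}(M),\quad|a_{i,\nu}|\le M,\tag{4}$$

where $I\ge1$, $t_1<\dots<t_I<t_{I+1}=t_1+1$, and

$$|a_{i,1}|\ge\kappa,\qquad l_i:=t_{i+1}-t_i\ge\kappa,\qquad|\theta_1|\ge\kappa .$$

The number, locations and sizes of the jumps are unknown. Every piecewise Hölder function of order $s\le d$, and every piecewise Sobolev function of integer order $s\le d$, has the form (4): take for $a_{i,\nu}$ the jumps of its derivatives. The condition $\theta_1\ne0$ is the usual identifiability assumption for unknown shifts.

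Up to translation, $f$ is described by its pieces and their lengths. We collect them in the *profile*

$$\Pi f(t)=\big(f(t_i+l_it),\,l_i\big)_{i\le I}\in\mathbb R^{2I},\qquad t\in(0,1).$$

An estimator is a random element $\hat\Pi$ of $\mathbb L^2((0,1);\mathbb R^{2\hat I})$ for some $\hat I$. If $\hat I\ne I$ we set $\rho(\hat\Pi,f)=1$. Otherwise

$$\rho(\hat\Pi,f)=1\wedge\min\|\hat\Pi-\Pi f\|_2,$$

where the minimum is over cyclic relabellings of the pieces. The risk is $\mathbb E\rho^2$. When $I=1$ the length is known, and $\rho$ is the $\mathbb L^2$ distance, truncated at one, with the jump placed at the origin.

## 3 Preliminaries

### 3.1 Assumptions on the shifts

For the upper bound we only assume that $(\tau_1,\dots,\tau_n)$ is independent of $(W_1,\dots,W_n)$. A translation of $f$ can be absorbed in the shifts and does not change $\rho$. In the upper bound we therefore take $\theta_1>0$.

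For the lower bounds, the shifts are also i.i.d. with a known density $g$. Its coefficients $\gamma_\ell=\mathcal F(g)(\ell)$ satisfy

$$|\gamma_\ell|\le C(1+|\ell|)^{-\delta}\quad\text{for some }\delta>1.\tag{$A_g$}$$

This covers the uniform density and all densities allowed by Chesneau and Fadili (2009).

### 3.2 Invariant moments

For one curve, let $c_\ell=\int_0^1\overline{e_\ell}\,dY$. Then $c_\ell=e^{-2\mathrm i\pi\ell\tau}(\theta_\ell+\epsilon z_\ell)$, where the $z_\ell$ are the Fourier coefficients of a white noise.

Let $\alpha=(\alpha_1,\dots,\alpha_q)$ be a tuple of nonzero integers with sum zero, and put $\mu(\alpha)=\prod_k\theta_{\alpha_k}$. Consider the Wick product

$$\mathbb E_{z'}\prod_k(c_{\alpha_k}+\mathrm i\epsilon z'_{\alpha_k}),$$

where $z'$ is an independent copy of $z$. It is an explicit polynomial in the data and has mean $\mu(\alpha)$. As a function of $z$ it does not depend on $\tau$. For example, $\alpha=(\ell,-\ell)$ gives $|c_\ell|^2-\epsilon^2$. We write $\hat\mu(\alpha)$ for its average over a group of curves.

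### 3.3 Reformulation as a linear inverse problem

With several jumps, some $\theta_\ell$ may vanish. Fix an integer $L$, and suppose that each $\ell\ge1$ has been given a substitute $\ell^*\in[\ell,\ell+L)$ with $\theta_{\ell^*}\neq0$ and $1^*=1$. Write $\theta_{\ell^*}=R_\ell e^{\mathrm iu_\ell}$ with $R_\ell>0$, and set $u_0=u_1=0$.

For $k,\ell\ge1$, let $o=(k+\ell)^*-k^*-\ell^*$. Complete the tuple $(k^*,\ell^*,-(k+\ell)^*)$ by $|o|$ entries equal to the sign of $o$. Its moment is

$$B(k,\ell)=R(k,\ell)e^{\mathrm i\,\partial u(k,\ell)},\qquad R(k,\ell)=R_kR_\ell R_{k+\ell}R_1^{|o|},\qquad\partial u(k,\ell)=u_k+u_\ell-u_{k+\ell}.$$

Similarly, $(\ell,-\ell^*)$ completed by $\ell^*-\ell$ ones has moment

$$Q_\ell=\theta_\ell\,e^{-\mathrm iu_\ell}R_\ell R_1^{\ell^*-\ell}.$$

Hence $\theta_\ell$ is known once $u_\ell$ is, and the problem is to invert the linear map $u\mapsto\partial u$.

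Let $\pi,\pi'$ be probability vectors on $\{0,1,\dots\}$, with $\pi'$ supported to the right of $\pi$. Define a linear form on arrays $y(k,m)$, $k\ge1$, $m\ge0$, by

$$\Lambda(\pi,\pi')y=\sum_{m,m'}\pi(m)\pi'(m')\big(y(m'-m,m+1)-y(m'-m,m)\big).$$

With $\nabla u_m=u_{m+1}-u_m$, we have $\Lambda(\pi,\pi')\partial u=\sum_m(\pi(m)-\pi'(m))\nabla u_m$. We chain such comparisons through windows of increasing width.

Fix $w\in\mathcal C^\infty(\mathbb R)$, positive on $(1,2)$ and zero elsewhere. For $K\ge4$, let $w_K$ be the probability vector proportional to $w(\cdot/K)$. Let $w_1$ be the point mass at $0$. Given a resolution $N$, let $K$ range over $\{1,4,16,\dots,K_*\}$, where $N\le K_*<4N$. For $0\le\ell<2N$, set

$$G_K(\ell)=\Lambda\big(w_K(\cdot-\ell),w_{4K}(\cdot-\ell)\big)\quad(K<K_*),\qquad G_{K_*}(\ell)=\Lambda\big(w_{K_*}(\cdot-\ell),w_{20N}\big).$$

Put $V_K(0)=0$ and, for $1\le\ell\le2N$,

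$$\bar G_K(\ell)=\frac1\ell\sum_{\ell'=0}^{\ell-1}G_K(\ell'),\qquad V_K(\ell)=\bar G_K(\ell)-G_K(0),\qquad V=\sum_KV_K .$$

By telescoping, $\sum_KG_K(\ell)\partial u$ equals $\nabla u_\ell$ minus a number that does not depend on $\ell$. Since $u_0=u_1=0$,

$$V(\ell)\,\partial u=u_\ell/\ell,\qquad1\le\ell\le2N.\tag{5}$$

Only entries with $k+m\le40N$ are used.

## 4 Our estimator

Fix $s_0\in(1,d]$. Let $c_0=(s_0-1)/(2s_0+3)$, and let $T$ be the least integer with $3^{T-1}c_0\ge1/2$. Set

$$J_1=\Big\lfloor\frac{\log_2n}{2d+4}\Big\rfloor,\qquad J_2=\Big\lceil\frac{\log_2n}{2s_0+3}\Big\rceil .$$

Split the curves into $T+2$ groups of size $\lfloor n/(T+2)\rfloor$. Steps 1 to 3 are run for each $N=2^j$, $J_1\le j\le J_2$. If an operation is undefined, the output is arbitrary.

*Step 1: moduli.* Use the first group. Take $1^*=1$ and, for $\ell\ge2$, let $\ell^*$ maximize $\hat\mu(m,-m)$ over $\ell\le m<\ell+L$. Set $\hat R_\ell=\hat\mu(\ell^*,-\ell^*)^{1/2}$, and define $\hat R(k,\ell)$ by substitution.

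*Step 2: phases.* From the second group, compute $\hat Q_\ell$ and the starting values

$$v_0=v_1=0,\qquad v_{\ell+1}=v_\ell-\operatorname{Arg}\hat B(1,\ell),\qquad1\le\ell<2\cdot20^TN.$$

Then make $T$ corrections, at resolutions $20^{T-1}N,\dots,20N,N$. Each one computes $\hat B$ from a fresh group and forms

$$y(k,m)=\partial v(k,m)+\frac{\operatorname{Im}\big(\hat B(k,m)e^{-\mathrm i\,\partial v(k,m)}\big)}{\hat R(k,m)}\quad(m\ge1),\qquad y(k,0)=0 .$$

It then replaces $v_\ell$ by $\ell\,V(\ell)y$. With the final $v$, set

$$\hat\theta_\ell=\frac{\hat Q_\ell e^{\mathrm iv_\ell}}{\hat R_\ell\hat R_1^{\ell^*-\ell}},\qquad\hat\theta_{-\ell}=\overline{\hat\theta_\ell},\qquad\hat\theta_0=\int_0^1d\bar Y,\qquad\hat f_N=\sum_\ell\chi(\ell/N)\hat\theta_\ell e_\ell .$$

*Step 3: jumps.* Fix real $\omega_0,\dots,\omega_d\in\mathcal C_c^\infty(1/2,1)$ with $\int\omega_\nu(x)x^{-\nu'}dx=\mathbf 1_{\nu=\nu'}$ for $0\le\nu,\nu'\le d$. Define

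$$A_\nu(F;t)=N^{\nu-1}\operatorname{Re}\Big((2\mathrm i\pi)^\nu\sum_\ell\omega_\nu(\ell/N)\mathcal F(F)(\ell)e_\ell(t)\Big).$$

Pick a maximizer of $|\hat f_N'|$ and delete its open $\kappa/2$-neighbourhood. Repeat as long as the remaining maximum exceeds $\kappa N$. Number the selected points $\tilde t_i$ in cyclic order, consistently with the nearest points at level $J_1$. Let $\hat t_i$ minimize $|A_0(\hat f_N;t)|$ over $|t-\tilde t_i|\le N^{-9/8}$, and put

$$\hat a_{i,\nu}=A_\nu(\hat f_N;\hat t_i),\qquad\hat F_N=\hat f_N+\sum_i\sum_{\nu=1}^d\hat a_{i,\nu}(b_\nu-S_Nb_\nu)(\cdot-\hat t_i).$$

Let $\hat\Pi_j$ be the profile of $\hat F_N$ with break points $\hat t_i$.

*Step 4: block thresholding.* Let $x_k=2^{-2^k}$, and let $k_j$ be the least $k\ge1$ with $x_k<2^{-j/6}$. Partition $(0,1)$ into the blocks

$$U_{j,k}=\{x_k<\langle t\rangle\le x_{k-1}\}\quad(1\le k<k_j),\qquad U_{j,k_j}=\{\langle t\rangle\le x_{k_j-1}\}.$$

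With $\hat D_{j,k}=(\hat\Pi_j-\hat\Pi_{j-1})\mathbf 1_{U_{j,k}}$, the estimator is

$$\hat\Pi=\hat\Pi_{J_1}+\sum_{j=J_1+1}^{J_2}\sum_{k=1}^{k_j}\hat D_{j,k}\Big(1-\frac{\lambda2^k2^{3j}n^{-1}}{\|\hat D_{j,k}\|_2^2}\Big)_+ .\tag{6}$$

## 5 Main results

### 5.1 Minimax theorems

Define

$$\varphi_n=\begin{cases}n^{-2s/(2s+3)},&p>2,\\[2pt](\log n/n)^{2\bar s/(2\bar s+3)},&p\le2.\end{cases}$$

**Theorem 1** *Consider (1), with any shifts independent of the noise. Take $L$ and then $\lambda$ large enough, depending only on $\epsilon,\kappa,M,d,s_0$. For all $p,r\in[1,\infty]$ and all $s$ with $s_0\le\bar s\le d$, the estimator (6) satisfies, for $n$ large enough,*

$$\sup_{f\in\mathcal P^s_{p,r}}\mathbb E\,\rho(\hat\Pi,f)^2\le C\varphi_n ,$$

*uniformly in the law of the shifts.*

**Theorem 2** *Consider (1) under $(A_g)$. Let $p,r\in[1,\infty]$ and $\bar s>1$. For $n$ large enough, the maximal risk of an estimator over $\mathcal P^s_{p,r}$ obeys the following bounds.*

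*(a) If $p\ge2$, it is at least $c\varphi_n$.*

*(b) If $p<2$ and $\delta\ge3/2$, it is at least $cn^{-2\bar s/(2\bar s+3)}$. It is at least $c\varphi_n$ if, in addition, the risk at $f_0=2\pi\kappa b_1$ is $O(n^{-b})$ for some $b>2\bar s/(2\bar s+3)$.*

*(c) If the estimator depends on the data only through $\bar Y$, it is at least $cn^{-2s/(2s+2\delta+1)}$.*

*These bounds already hold for patterns with a single jump at the origin, under the $\mathbb L^2$ loss.*

Thus $\varphi_n$ is the exact minimax rate for $p\ge2$. For $p<2$, the minimax rate with known smoothness is determined only up to a logarithm. However, $f_0$ belongs to every class. By (b), an estimator that reaches a better exponent on any other class must pay this logarithm.

One can glue the estimated pieces into a periodic function $\hat f$, after normalizing their lengths to sum to one. If $I=1$, then $1\wedge\inf_\tau\|\hat f-f(\cdot-\tau)\|_2^2\le\rho^2$. In general, gluing involves a time change of size $O(\rho)$. Since $f$ has bounded variation, this adds $O(\rho)$ to the squared error. The expectation of the left-hand side is therefore $O(\varphi_n^{1/2})$. We do not claim that this last bound is optimal.

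Theorem 1 rests on a concentration property of $\hat f_N$ and on its transfer to profiles. In both propositions we work under the assumptions of Theorem 1 with $p\ge2$. The constants do not depend on $s,p,r$ or $\lambda$. Let $\operatorname{dist}(t)=\min_i\langle t-t_i\rangle$.

**Proposition 1** *Let $E_N=\hat f_N-S_Nf$. For $n$ large enough, with probability at least $1-n^{-2}$, for all levels $N$ and all $x\in[N^{-1/4},1/2]$,*

$$\|E_N\|_2^2\le C\frac{N^3\log n}n,\qquad\int_{\operatorname{dist}(t)>x}E_N(t)^2dt\le C\frac{N^3\log(1/x)}n .$$

**Proposition 2** *On the event of Proposition 1, Step 3 finds $I$ points at every level. For one cyclic labelling, common to all levels, we can write $\hat\Pi_j-\Pi f=\beta_j+\xi_j$, where $\|\beta_j\|_p\le C2^{-js}$ and, for all $x\in[2^{-j/5},1/2]$,*

$$\|\xi_j\|_2^2\le C\frac{2^{3j}\log n}n,\qquad\int_{\langle t\rangle>x}|\xi_j(t)|^2dt\le C\frac{2^{3j}\log(1/x)}n .$$

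### 5.2 On the choice of the blocks and the threshold

Proposition 1 allows a noise energy of order $N^3/n$ for each dyadic range of distances to the jumps. The block $U_{j,k}$ gathers about $2^k$ such ranges, which explains the threshold in (6).

When $p>2$, Hölder's inequality prevents the signal from concentrating in the thin blocks, so their larger thresholds do not affect the rate. When $p=2$ the signal can spread over all the ranges, and Theorem 2 shows that the resulting logarithm is unavoidable.

As in Chesneau and Fadili (2009), the tuning constants depend on a priori bounds on the class. They do not depend on $s$, $p$, $r$, the jumps or the shifts.

## 6 Proofs

We write $\lesssim$ for an inequality up to a constant, and we assume that $n$ is large. In Sections 6.1 to 6.3, constants depend only on $\epsilon,\kappa,M,d,s_0,L$ and the fixed auxiliary functions. All levels satisfy

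$$N\gtrsim n^{1/(2d+4)},\qquad N^{5/2}n^{-1/2}\lesssim n^{-c_0}.\tag{7}$$

We write $X\prec x$ if $\mathbb P(|X|>n^ax)=O(n^{-A})$ for all $a,A>0$, uniformly in $f$ and in the indices involved. Such bounds hold simultaneously over polynomially many indices.

We use Gaussian hypercontractivity in two forms (Janson 1997, Chapter 5). If $X$ has Wiener chaos components $X_m$, then $\|X\|_4^2\le\sum_m3^m\|X_m\|_2^2$. If $X$ is a Hilbert-valued Gaussian polynomial of degree $D$, then $\|X\|_q\le C_Dq^{D/2}\|X\|_2$ for $q\ge2$. In particular $X\prec\|X\|_2$ when $D$ is bounded.

### 6.1 Auxiliary lemmas

**Lemma 1** *For finitely many distinct tuples $\alpha$ of bounded length and complex weights $y_\alpha$,*

$$\mathbb E\Big|\sum_\alpha y_\alpha(\hat\mu(\alpha)-\mu(\alpha))\Big|^2\lesssim n^{-1}\sum_\alpha|y_\alpha|^2 .$$

*Proof.* It suffices to treat one curve and one length $q$. Expand each Wick product according to the set $S$ of slots occupied by the noise. The empty set gives $\mu(\alpha)$. For $S\ne\emptyset$, the sum over $\alpha$ is $\epsilon^{|S|}$ times a multiple Wiener integral of order $|S|$. Its kernel is the tensor $(y_\alpha)$ contracted with $\theta$ in the other slots. By Cauchy–Schwarz, its second moment is at most $|S|!\,\epsilon^{2|S|}\|f\|_2^{2(q-|S|)}\sum|y_\alpha|^2$. ∎

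The tuples defining $B(k,\ell)$ and $Q_\ell$ have bounded length, and each arises from a bounded number of indices. Lemma 1 therefore applies to these families, conditionally on the first group.

**Lemma 2** *Let $X$ be the average of $n'\asymp n$ i.i.d. centered Gaussian polynomials of bounded degree with values in a finite-dimensional Hilbert space. With probability at least $1-n^{-3}$,*

$$\|X\|^2\lesssim\mathbb E\|X\|^2+\log n\,\sup_{\|\phi\|=1}\mathbb E|\langle X,\phi\rangle|^2 .$$

*Proof.* We use the moment form of Talagrand's inequality (Giné, Latała and Zinn 2000, Proposition 3.1). For a sum $X=\sum X_m$ of independent centered vectors and $q\ge2$, it gives

$$(\mathbb E\|X\|^q)^{1/q}\le C\Big(\mathbb E\|X\|+\sqrt q\sup_{\|\phi\|=1}(\mathbb E|\langle X,\phi\rangle|^2)^{1/2}+q\big(\mathbb E\max_m\|X_m\|^q\big)^{1/q}\Big).$$

Take $q=3\log n$. By hypercontractivity, the last term is $\lesssim q^{1+D/2}n^{1/q}n^{-1/2}(\mathbb E\|X\|^2)^{1/2}$, which is negligible. Markov's inequality concludes. ∎

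The next lemma is the core of the upper bound. For a linear form $G:y\mapsto\sum c(k,m)y(k,m)$, define

$$\|G\|_*^2=\sum_{k,m}|c(k,m)|^2k^2(k+m)^4 .$$

For each $t$, let $Z(t)=\sum_\ell\chi(\ell/N)V(|\ell|)e_\ell(t)$, which is also a linear form.

**Lemma 3** *(i) For $\ell\le2N$, we have $\|V(\ell)\|_*^2\lesssim N^2\log N$ and $|V(\ell)y|\lesssim\log N\,\max_{k,m}|y(k,m)|/(k+m)$.*

*(ii) We have $\int_0^1\|Z(t)\|_*^2dt\lesssim N^3\log N$. If $\|\phi\|_2=1$, then $\|\int Z\phi\|_*^2\lesssim N^3$.*

*(iii) For $N^{-1/4}\le x\le1/2$, we have $\int_{\langle t\rangle>x}\|Z(t)\|_*^2dt\lesssim N^3\log(1/x)$. If $\|\phi\|_2=1$ and $\phi$ vanishes on $\{\langle t\rangle\le x\}$, then $\|\int Z\phi\|_*^2\lesssim N^{5/2}$.*

*Proof.* For $K<K_*$, the forms $G_K(\ell)$ involve only $k\in[2K,8K)$. The forms $G_{K_*}(\ell)$ involve only $k\in(10N,40N)$. These ranges are disjoint, so different values of $K$ are orthogonal for $\|\cdot\|_*$.

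*Bounds for one $K$.* For $K<K_*$ we have $G_K(\ell)=H_K(\ell+1)-H_K(\ell)$, where $H_K(\ell)$ has coefficients $w_K(m-\ell)\,w_{4K}(m+k-\ell)$. There are $O(K^2)$ nonzero coefficients, located at $k\asymp K$ and $k+m\lesssim K+\ell$. Their differences of order $a\le2$ in $\ell$ are $O(K^{-2-a})$. Hence

$$\|H_K(\ell)\|_*\lesssim(K+\ell)^2,\qquad\|G_K(\ell)\|_*\lesssim\frac{(K+\ell)^2}K,\qquad\|\nabla G_K(\ell)\|_*\lesssim\frac{(K+\ell)^2}{K^2}.\tag{8}$$

For $K=K_*$, summation by parts in $m$ shows that $G_K(\ell)$ and $\nabla G_K(\ell)$ have $O(K^2)$ coefficients, of sizes $O(K^{-3})$ and $O(K^{-4})$ respectively. So the last two bounds in (8) hold in this case too.

Note that $\nabla V_K(\ell)=(G_K(\ell)-\bar G_K(\ell))/(\ell+1)$ for $\ell\ge1$, and $\nabla V_K(0)=0$. There are two cases.

- If $\ell\le2K$, then (8) gives $\|\bar G_K(\ell)\|_*\lesssim K$ and $\|G_K(\ell)-\bar G_K(\ell)\|_*\lesssim\ell$.
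- If $\ell>2K$, then $K<K_*$ and $\bar G_K(\ell)=(H_K(\ell)-H_K(0))/\ell$. So $\|\bar G_K(\ell)\|_*\lesssim\ell$ and $\|G_K(\ell)\|_*\lesssim\ell^2/K$.

In both cases

$$\|V_K(\ell)\|_*\lesssim N,\qquad\|\nabla V_K(\ell)\|_*\lesssim N/K.\tag{9}$$

Now suppose $|y(k,m)|\le k+m$. The same coefficient bounds give $|G_K(\ell)y|\lesssim1$ for $\ell\le2K$, and $|H_K(\ell)y|\lesssim K+\ell$. Hence $|V_K(\ell)y|\lesssim1$. There are $O(\log N)$ values of $K$, and (i) follows.

*The integrals.* Let $Z_K$ be the part of $Z$ coming from $V_K$. Use Parseval's identity, (9) and $|1-e_1(t)|\ge4\langle t\rangle$. They give

$$\int_0^1\|Z_K\|_*^2\lesssim N^3,\qquad\int_0^1\langle t\rangle^2\|Z_K\|_*^2\lesssim N^3/K^2 .$$

Therefore

$$\int_{\langle t\rangle>x}\|Z_K\|_*^2\lesssim N^3\big(1\wedge(Kx)^{-2}\big).\tag{10}$$

Summing over $K$ gives the first claims of (ii) and (iii).

*The test functions.* Write $\int Z_K\phi=\sum_{\ell\le2N}\phi_\ell V_K(\ell)$, with $\sum|\phi_\ell|^2\lesssim1$. We bound four contributions in the norm $\|\cdot\|_*$.

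- The terms $G_K(0)$ contribute $O(KN^{1/2})$.
- The terms $\bar G_K(\ell)$ with $\ell\le2K$ contribute $O(K^{3/2})$.
- The terms $H_K(0)/\ell$ with $\ell>2K$ contribute $O(K^{3/2})$.
- Each entry $(k,m)$ occurs in $O(K)$ of the forms $H_K(\ell)$. So the terms $H_K(\ell)/\ell$ with $\ell>2K$ contribute $O((K\sum|\phi_\ell|^2\ell^2)^{1/2})=O(K^{1/2}N)$.

Thus $\|\int Z_K\phi\|_*^2\lesssim KN^2$, and summing over $K$ finishes (ii). In case (iii), (10) also gives the bound $N^{7/2}/K^2$. Finally, $\sum_K(KN^2\wedge N^{7/2}K^{-2})\lesssim N^{5/2}$. ∎

### 6.2 Proof of Proposition 1

Put $\eta=N^2n^{-1/2}$. All frequencies below are $O(N)$.

*The moduli.* By (2) and (4), for $\ell\neq0$,

$$2\mathrm i\pi\ell\,\theta_\ell=\sum_ia_{i,1}e_{-\ell}(t_i)+\sigma_\ell,\qquad\sum_\ell|\sigma_\ell|^2\lesssim1.\tag{11}$$

In particular $|\theta_\ell|\lesssim1/|\ell|$. Sum $|\sum_ia_{i,1}e_{-\ell}(t_i)|^2$ over $L$ consecutive integers. The diagonal terms give at least $L\kappa^2$. The others are geometric sums, bounded independently of $L$ because the jumps are separated. So for $L$ large enough,

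$$\max_{\ell\le m<\ell+L}|\theta_m|\gtrsim1/\ell\qquad\text{for every }\ell\ge1 .$$

By Lemma 1, $\Delta_m:=\hat\mu(m,-m)-|\theta_m|^2\prec n^{-1/2}$. In view of (7), outside an event of probability $O(n^{-A})$ for every $A$, we have $R_\ell\asymp\hat R_\ell\asymp1/\ell$. Moreover,

$$\hat R(k,m)^{-1}\lesssim k(k+m)^2,\qquad R(k,m)/\hat R(k,m)-1\prec\eta.\tag{12}$$

*The starting values.* Fix the determination of the phases by

$$u_\ell=v_\ell+\sum_{1\le m<\ell}\operatorname{Arg}\big(\hat B(1,m)/B(1,m)\big),$$

where $v$ holds the starting values. The relative error of $\hat B(1,m)$ is $\prec m^2n^{-1/2}$. Expand each argument to first order and apply Lemma 1 to the linear part. This gives $v_\ell-u_\ell\prec\ell^{5/2}n^{-1/2}+\ell^5/n$.

Let $\zeta_a$ be the value of $N\max_\ell|v_\ell-u_\ell|/\ell$ after $a$ corrections. By (7), $\zeta_0\prec n^{-c_0}$.

*The corrections.* Consider a correction whose input has error $\zeta$. Then $|\partial u-\partial v|(k,m)\le2\zeta(k+m)/N$. Set

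$$\xi(k,m)=\operatorname{Im}\big((\hat B-B)(k,m)\,e^{-\mathrm i\,\partial v(k,m)}\big)/\hat R(k,m),\qquad\xi(k,0)=0 .$$

We have $y=\partial v+(R/\hat R)\sin(\partial u-\partial v)+\xi$. By (12),

$$(y-\partial u-\xi)(k,m)\prec(\eta\zeta+\zeta^3)(k+m)/N .$$

By (5) and Lemma 3(i), the output satisfies

$$(v_\ell-u_\ell)/\ell-V(\ell)\xi\prec(\eta\zeta+\zeta^3)/N.\tag{13}$$

Condition on the earlier groups. For every linear form $G$, Lemma 1 and (12) give

$$\mathbb E|G\xi|^2\lesssim\|G\|_*^2/n.\tag{14}$$

Hence $V(\ell)\xi\prec Nn^{-1/2}=\eta/N$, and (13) yields $\zeta_a\prec\eta+\zeta_{a-1}^3$. By the choice of $T$, we get $\zeta_{T-1}\prec\eta$. From now on, $\xi$ and $v$ refer to the last correction, for which

$$(v_\ell-u_\ell)/\ell-V(\ell)\xi\prec\eta^2/N.\tag{15}$$

*The Fourier coefficients.* By the definition of $\hat\theta_\ell$,

$$|\hat\theta_\ell-\theta_\ell e^{\mathrm i(v_\ell-u_\ell)}|\lesssim\ell|\hat Q_\ell-Q_\ell|+\ell|\Delta_{\ell^*}|+|\Delta_1|/\ell .$$

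Apply Lemmas 1 and 2 to the vectors $(\hat Q_\ell-Q_\ell)_{\ell\le2N}$ and $(\Delta_m)_{m\le2N+L}$. With probability $1-O(n^{-3})$, both have squared norm $O(N/n)$. The squares of the right-hand sides then sum to $O(N^3/n)$.

Next, (11) and (15) give

$$\theta_\ell\big(e^{\mathrm i(v_\ell-u_\ell)}-1\big)-\frac1{2\pi}\sum_ia_{i,1}e_{-\ell}(t_i)\,V(\ell)\xi\ \prec\ |\sigma_\ell|\frac N{\sqrt n}+\frac{\eta^2}N .$$

The squares of these errors sum to $\prec N^2/n+N^7/n^2$. By (7), this is smaller than $N^3/n$ by a power of $n$. Also $\hat\theta_0-\theta_0\prec n^{-1/2}$. With probability $1-O(n^{-3})$ we therefore have

$$E_N(t)=\frac1{2\pi}\sum_ia_{i,1}\,Z(t-t_i)\xi+\tilde E_N(t),\qquad\|\tilde E_N\|_2^2\lesssim N^3/n.\tag{16}$$

*Conclusion.* Conditionally on the earlier groups, apply Lemma 2 to $t\mapsto Z(t)\xi$ and to its restriction to $\{\langle t\rangle>x\}$. By (14) and Lemma 3, with probability at least $1-2n^{-3}$,

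$$\int_0^1(Z(t)\xi)^2dt\lesssim\frac{N^3\log n}n,\qquad\int_{\langle t\rangle>x}(Z(t)\xi)^2dt\lesssim\frac{N^3\log(1/x)+N^{5/2}\log n}n .$$

The term $N^{5/2}\log n$ is negligible by (7). Take a union bound over the levels and over $x=2^kN^{-1/4}$. Other values of $x$ follow by monotonicity. Since $I\le1/\kappa$, (16) gives the result. ∎

### 6.3 Proof of Proposition 2

The argument is deterministic. Put

$$\vartheta=\vartheta_1+\vartheta_2,\qquad\vartheta_1=N^{-s-1+1/p},\qquad\vartheta_2=N(\log n/n)^{1/2}.$$

By (7), $N\vartheta\to0$.

*Detection of the jumps.* Bernstein's inequality gives $\|(S_Nh)'\|_\infty\lesssim N^{1/2}$ and $\|E_N'\|_\infty\lesssim N^{3/2}\|E_N\|_2\lesssim N^{1/2}$. Let $\check\chi(x)=\int\chi(y)e^{2\mathrm i\pi xy}dy$. If $t_i$ is the jump nearest to $t$, Poisson summation yields

$$N^{-1}\hat f_N'(t)=a_{i,1}\,\check\chi(N\langle t-t_i\rangle)+O(N^{-1/2}).$$

We have $\check\chi(0)\ge2$, and $\check\chi$ vanishes at infinity. Since $\chi\ge0$, we also have $\check\chi(0)-|\check\chi(x)|\gtrsim x^2\wedge1$.

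So the set $\{|\hat f_N'|>\kappa N\}$ contains every jump and lies within $O(1/N)$ of the jumps. Exactly one point $\tilde t_i$ is selected near each $t_i$, and $|\tilde t_i-t_i|\lesssim N^{-5/4}$. In particular, $t_i$ lies in the search interval for $\hat t_i$.

*Their parameters.* By (3) and Hölder's inequality, $|A_\nu(F;t)|\lesssim N^{\nu-1+1/q}\|F\|_q$ for $1\le q\le\infty$. Moreover, $A_\nu$ involves only frequencies in $(N/2,N)$. Apply the bound to $h-S_{N/4}h$ with $q=p$, and to $E_N$ with $q=2$. This gives

$$A_\nu(\hat f_N;t)=A_\nu(f-h;t)+O(N^\nu\vartheta).$$

By (3) and the choice of $\omega_\nu$, we have $A_\nu(f-h;t_i)=a_{i,\nu}+O(N^{-A})$ for every $A$, where $a_{i,0}=0$. For $|t-t_i|\le1/N$, differentiation in $t$ gives

$$\frac{d}{dt}A_\nu(f-h;t)=O(N^\nu),\qquad\frac{d}{dt}A_0(f-h;t)=a_{i,1}+O(N|t-t_i|+N^{-1}).$$

It follows that

$$\tfrac\kappa2|\hat t_i-t_i|-C\vartheta\le|A_0(\hat f_N;\hat t_i)|\le|A_0(\hat f_N;t_i)|\le C\vartheta .$$

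Consequently,

$$|\hat t_i-t_i|\lesssim\vartheta,\qquad|\hat a_{i,\nu}-a_{i,\nu}|\lesssim N^\nu\vartheta.\tag{17}$$

*The pieces.* We need the bounds

$$|(b_\nu-S_Nb_\nu)(t)|\lesssim\frac{N^{1-\nu}}{(1+N\langle t\rangle)^2},\qquad|(S_Nb_\nu)'(t)|\lesssim1+\frac N{(1+N\langle t\rangle)^2}.\tag{18}$$

The first follows by summing (3) over the dyadic frequency bands above $N$. When $\nu=1$ and $\langle t\rangle\le1/N$, use instead that $S_N$ is bounded on $\mathbb L^\infty$. The second follows from (3) when $\nu=1$, and from $b_\nu'=b_{\nu-1}$ otherwise.

Let $\Phi$ be the piecewise affine map of the circle that sends each $t_i$ to $\hat t_i$. Then $\|\Phi-\mathrm{id}\|_\infty+\|\Phi'-1\|_\infty\lesssim\vartheta$. The error on the $i$th piece is $(\hat F_N\circ\Phi-f)(t_i+l_it)$, and the error on its length is $O(\vartheta)$. By definition,

$$\begin{aligned}\hat F_N=E_N+S_Nh+\sum_{i,\nu}\Big[&a_{i,\nu}b_\nu(\cdot-\hat t_i)+a_{i,\nu}\big((S_Nb_\nu)(\cdot-t_i)-(S_Nb_\nu)(\cdot-\hat t_i)\big)\\&+(\hat a_{i,\nu}-a_{i,\nu})(b_\nu-S_Nb_\nu)(\cdot-\hat t_i)\Big].\end{aligned}$$

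Compose with $\Phi$ and subtract (4). We bound the resulting terms in turn.

- Since $b_\nu$ is Lipschitz on $(0,1)$, we have $b_\nu(\Phi(t)-\hat t_i)-b_\nu(t-t_i)=O(\vartheta)$.
- By (17) and (18), the other two terms in the bracket are $O(\vartheta+N\vartheta(1+N\operatorname{dist}(t))^{-2})$.
- We have $|S_Nh\circ\Phi-S_Nh|\lesssim\vartheta\tilde h$, where $\tilde h(t)$ is the average of $|S_Nh'|$ over $[t-C\vartheta,t+C\vartheta]$. By (2), $\|\tilde h\|_p\lesssim1$.

Altogether, almost everywhere,

$$|\hat F_N\circ\Phi-f|\lesssim\big(|h-S_Nh|+\vartheta_1\Omega\big)+\big(|E_N\circ\Phi|+\vartheta_2\Omega\big),\qquad\Omega=1+\tilde h+\frac N{(1+N\operatorname{dist})^2}.$$

The same majorant covers the errors on the lengths. Split $\hat\Pi_j-\Pi f$ into $\beta_j+\xi_j$ in proportion to the two parentheses.

Since $\|\Omega\|_p\lesssim N^{1-1/p}$, (2) gives $\|\beta_j\|_p\lesssim N^{-s}$. Since $\vartheta_2^2\|\Omega\|_2^2\lesssim N^3\log n/n$, Proposition 1 gives the first bound on $\xi_j$.

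Finally, let $\langle t\rangle>x\ge N^{-1/5}$. Both $t_i+l_it$ and its image under $\Phi$ are at distance more than $\kappa x/2\ge N^{-1/4}$ from the jumps. On this region $\vartheta_2^2\int\Omega^2\lesssim N^2\log n/n\lesssim N^3/n$. Proposition 1 then gives the second bound. ∎

### 6.4 Proof of Theorem 1

By the embedding in Section 2.1, we may assume $p\ge2$. Since $\rho\le1$, the complement of the event of Proposition 1 contributes at most $n^{-2}$ to the risk. We work on that event.

Put $D_{j,k}=(\beta_j-\beta_{j-1})\mathbf 1_{U_{j,k}}$ and $\lambda_{j,k}^2=\lambda2^k2^{3j}/n$. For $k<k_j$, we have $x_k\ge2^{-(j-1)/5}$ and $\log(1/x_k)\le2^k$. For $k=k_j$, we have $2^k\asymp\log n$. By Proposition 2, for $\lambda$ large enough, every block satisfies

$$\|\hat D_{j,k}-D_{j,k}\|_2\le\lambda_{j,k}/2 .$$

Let $\hat D^*_{j,k}$ be the thresholded block in (6). It lies within $\lambda_{j,k}$ of $\hat D_{j,k}$, and it vanishes if $\|D_{j,k}\|_2\le\lambda_{j,k}/2$. Hence

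$$\|\hat D^*_{j,k}-D_{j,k}\|_2\le3\big(\|D_{j,k}\|_2\wedge\lambda_{j,k}\big).\tag{19}$$

By telescoping,

$$\hat\Pi-\Pi f=\xi_{J_1}+\beta_{J_2}+\sum_{j,k}(\hat D^*_{j,k}-D_{j,k}).$$

Because $s_0\le s\le d$, the first two terms have squared norm $O(n^{-2s/(2s+3)})$. For the sum we use, for $a,b>0$,

$$\sum_j\big(a2^{-js}\wedge b2^{3j/2}\big)\lesssim a^{3/(2s+3)}b^{2s/(2s+3)}.\tag{20}$$

*The case $p=2$.* The blocks of one level are disjoint. By (19), level $j$ contributes a norm $\lesssim2^{-js}\wedge2^{3j/2}(\log n/n)^{1/2}$. By (20), the total is $O((\log n/n)^{s/(2s+3)})$.

*The case $p>2$.* Hölder's inequality gives $\|D_{j,k}\|_2\lesssim2^{-js}x_{k-1}^{1/2-1/p}$. Apply (20) for each $k$. The total norm is at most a constant times

$$\sum_{k\ge1}x_{k-1}^{\,3(1/2-1/p)/(2s+3)}\,(2^k/n)^{s/(2s+3)}\lesssim n^{-s/(2s+3)},$$

because $x_k$ decreases doubly exponentially. ∎

### 6.5 Proof of Theorem 2

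Let $\mathbb P_f$ be the law of one curve, and let $q_\ell=(1+|\ell|)^{-2}$. Note that $q*q\le Cq$ and $|\gamma_\ell|^2\lesssim q_\ell$.

**Lemma 4** *Let $f,\tilde f$ have Fourier coefficients with $|\theta_\ell|^2,|\tilde\theta_\ell|^2\lesssim q_\ell$.*

*(i) We have $\chi^2(\mathbb P_{\tilde f},\mathbb P_f)\lesssim\sum_\ell q_\ell|\tilde\theta_\ell-\theta_\ell|^2$.*

*(ii) Suppose $\tilde\theta_\ell=\theta_\ell e^{\mathrm iu_\ell}$, where $u$ is real, odd and supported in $N\le|\ell|\le2N$. If $|u|\le\eta$ and $|\nabla u|\le\eta x$, then*

$$\chi^2(\mathbb P_{\tilde f},\mathbb P_f)\lesssim\eta^2N^{-3}(x+N^{2-2\delta}).$$

*Proof.* The likelihood ratio with respect to pure noise is

$$\mathcal L_f=\int_0^1\exp\Big(\epsilon^{-1}\!\int f(t-\tau)\,dW(t)-\frac{\|f\|_2^2}{2\epsilon^2}\Big)g(\tau)\,d\tau .$$

Jensen's inequality gives $\|1/\mathcal L_f\|_2\lesssim1$. By Cauchy–Schwarz, $\chi^2\lesssim\|\mathcal L_{\tilde f}-\mathcal L_f\|_4^2$. The $m$th chaos of $\mathcal L_f$ has kernel $\epsilon^{-m}\mathbb E\,f(\cdot-\tau)^{\otimes m}/m!$. Hypercontractivity therefore gives

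$$\chi^2\lesssim\sum_{m\ge1}\frac{(3/\epsilon^2)^m}{m!}\Gamma_m,\qquad\Gamma_m=\sum_{\alpha\in\mathbb Z^m}|\gamma_{\alpha_1+\dots+\alpha_m}|^2\Big|\prod_i\tilde\theta_{\alpha_i}-\prod_i\theta_{\alpha_i}\Big|^2 .$$

It suffices to bound $\Gamma_m$ by $C^m$ times the claimed quantity.

For (i), replace the factors one at a time. This gives $\Gamma_m\le C^m\sum_\ell|\tilde\theta_\ell-\theta_\ell|^2(q^{*m})_\ell$, and $q^{*m}\le C^mq$.

For (ii), the squared difference of products is at most $C^m(\sum_iu_{\alpha_i})^2\prod_iq_{\alpha_i}$. With $\Sigma_i=\alpha_1+\dots+\alpha_i$,

$$\sum_iu_{\alpha_i}=u_{\Sigma_m}+\sum_{i=2}^m\partial u(\Sigma_{i-1},\alpha_i).$$

Apply Cauchy–Schwarz and sum out the remaining indices using $q*q\le Cq$. We obtain

$$\Gamma_m\le C^m\Big(\sum_\ell q_\ell|\gamma_\ell|^2u_\ell^2+\sum_{k,\ell}q_kq_\ell q_{k+\ell}\,\partial u(k,\ell)^2\Big).$$

The first sum is $O(\eta^2N^{-1-2\delta})$.

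Since $u$ is odd, the second sum is symmetric in $(k,\ell,-k-\ell)$. So we may assume $|k|\le|\ell|\le|k+\ell|$. A nonzero term then has $|\ell|\ge N/2$, and $|\partial u(k,\ell)|\lesssim\eta(1\wedge x|k|)$. The second sum is thus at most a constant times

$$\eta^2\sum_kq_k(1\wedge x|k|)^2\sum_{|\ell|\ge N/2}q_\ell^2\lesssim\eta^2xN^{-3}.\qquad∎$$

All our hypotheses have the form $f_0+h$, where $h\in B^s_{p,r}(M)$ is a small real trigonometric polynomial with no frequency $|\ell|\le1$. They belong to $\mathcal P^s_{p,r}$, and between them $\rho$ is the $\mathbb L^2$ distance. Replacing an estimator by the nearest hypothesis multiplies its risk by at most four.

We use Assouad's lemma in weighted form (see Tsybakov 2009, Section 2.7). Let $(h_\omega)$ be indexed by a cube, with $\|h_\omega-h_{\omega'}\|_2^2\ge\sum_\nu w_\nu\mathbf 1_{\omega_\nu\ne\omega'_\nu}$. If the Kullback–Leibler divergences between the laws of the data at neighbouring vertices are bounded, then the maximal risk is $\gtrsim\sum_\nu w_\nu$. The condition $n\chi^2\lesssim1$ is sufficient for this. Below, $c_1>0$ is a small constant.

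*Part (a) for $p>2$.* Take

$$h_\omega=\eta\sum_{k<2^j}\omega_k\psi_{j,k},\qquad\omega_k\in\{0,1\},\qquad\eta=c_12^{-j(s+1/2)} .$$

These functions lie in the Besov ball. Their frequencies are of order $2^j$, and their Fourier coefficients are at most $c_12^{-js}\le2^{-j}$. For neighbours, Lemma 4(i) gives $\chi^2\lesssim2^{-j(2s+3)}$. With $2^j\asymp n^{1/(2s+3)}$, the risk is $\gtrsim2^j\eta^2\asymp\varphi_n$.

*Part (c).* Use the same cube with $2^j\asymp n^{1/(2s+2\delta+1)}$. Given the shifts, $\bar Y$ is Gaussian. By convexity, the Kullback–Leibler divergence between its laws at two neighbours is at most

$$\frac{n\eta^2}{2\epsilon^2}\sum_\ell|\mathcal F(\psi_{j,k})(\ell)|^2\,\mathbb E\Big|\frac1n\sum_me_{-\ell}(\tau_m)\Big|^2\lesssim\eta^2(n2^{-2j\delta}+1)\lesssim1 .$$

The risk is therefore $\gtrsim2^{-2js}$, as claimed.

*Part (a) for $p=2$.* Here we perturb only the phases of $f_0$. For $1\le\nu<N$, let $u^{(\nu)}$ be the odd sequence with

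$$u^{(\nu)}_\ell=\sin\big(\pi\nu(\ell-N)/N\big)\mathbf 1_{N\le\ell\le2N},\qquad\ell\ge0 .$$

These sequences are orthogonal, have squared norm $N$, and satisfy $|\nabla u^{(\nu)}|\le\pi\nu/N$. Take $N\asymp(n/\log n)^{1/(2s+3)}$, and keep the indices $N^{(3-2\delta)_+}\le\nu<N$. Since $\delta>1$, the sum of $1/\nu$ over these indices is of order $\log N$. Put

$$\eta_\nu^2=\frac{c_1N^4}{n\nu},\qquad u^\omega=\sum_\nu\omega_\nu\eta_\nu u^{(\nu)},\qquad\mathcal F(f_0+h_\omega)(\ell)=\mathcal F(f_0)(\ell)\,e^{\mathrm iu^\omega_\ell}.$$

Then $\|u^\omega\|_{\ell^2}^2\lesssim c_1N^5\log N/n\lesssim c_1N^{2-2s}$, so the phases are uniformly small. Since $|\mathcal F(f_0)(\ell)|=\kappa/|\ell|$, we get

$$\|h_\omega\|_2^2\lesssim c_1N^{-2s},\qquad\|h_\omega-h_{\omega'}\|_2^2\asymp N^{-1}\sum_\nu\eta_\nu^2\mathbf 1_{\omega_\nu\ne\omega_\nu'} .$$

The first bound shows that $h_\omega\in B^s_{2,r}(M)$ for small $c_1$. Our indices satisfy $\nu/N\ge N^{2-2\delta}$. For neighbours, Lemma 4(ii) thus gives $\chi^2\lesssim\eta_\nu^2\nu N^{-4}\lesssim1/n$. The risk is therefore at least a constant times

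$$N^{-1}\sum_\nu\eta_\nu^2\asymp\frac{N^3\log N}n\asymp\varphi_n .$$

*Part (b).* Define $f_1=f_0+h$ by the single phase perturbation $\eta u^{(1)}$, with $\eta=c_1N^{1/2-\bar s}$. The Fourier coefficients of $h$ are $O(\eta/N)$, and their second differences have $\ell^1$ norm $O(\eta/N^2)$. Hence $|h(t)|\lesssim\eta(1+N\langle t\rangle)^{-2}$, and $\|h\|_p\lesssim c_1N^{-s}$. So $h\in B^s_{p,r}(M)$ for small $c_1$. Since $\delta\ge3/2$, Lemma 4(ii) gives

$$\|h\|_2^2\asymp c_1^2N^{-2\bar s},\qquad\chi^2(\mathbb P_{f_1},\mathbb P_{f_0})\lesssim c_1^2N^{-2\bar s-3}.$$

The choice $N\asymp n^{1/(2\bar s+3)}$ proves the first claim.

For the second claim, we argue as Brown and Low (1996). Take $N\asymp(n/\log n)^{1/(2\bar s+3)}$, and let $\mathcal A=\{\rho(\hat\Pi,f_0)\ge\|h\|_2/2\}$. By Markov's inequality, $\mathbb P_{f_0}^{\otimes n}(\mathcal A)\lesssim c_1^{-2}n^{-b'}$, where $b'=b-2\bar s/(2\bar s+3)>0$. By Cauchy–Schwarz,

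$$\mathbb P_{f_1}^{\otimes n}(\mathcal A)^2\le(1+\chi^2)^n\,\mathbb P_{f_0}^{\otimes n}(\mathcal A)\lesssim c_1^{-2}n^{Cc_1^2-b'} .$$

This tends to zero for small $c_1$. Outside $\mathcal A$ we have $\rho(\hat\Pi,f_1)\ge\|h\|_2/2$. The risk at $f_1$ is therefore $\gtrsim N^{-2\bar s}\asymp\varphi_n$. ∎
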